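# The Radius Needed to Forget the Initialization in Adaptive Temporal Difference Learning with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for adaptive temporal difference (TD) learning with deep ReLU networks of width $m$ keep every weight matrix within Frobenius distance $\omega$ of its $\mathcal N(0,1/m)$ initialization. They hold up to an approximation error. Sun, Li and Wang asked whether their bound on $\omega$ can be relaxed. We determine how large $\omega$ must be before the approximation error can vanish.

Fix a depth with at least two hidden layers, and suppose that the features of independent states are nearly orthogonal. An example is the uniform distribution on the $d$-dimensional cube, with $d$ large and $d\le m\le \mathrm{poly}(d)$. For every fixed $\omega<1$ and every value function chosen independently of the initialization, with probability $1-e^{-\Omega(m)}$ all networks in the search area have error bounded below by a constant. This includes the zero function. It concerns the network itself, with all layers free, and uses no linearization around the initial point.

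The threshold $1$ is exact. For $\omega>1$, linear value functions of bounded norm can be approximated, and adaptive TD converges in time average when the rewards vanish. At the radii allowed by Sun, Li and Wang, their condition for acceleration fails on these features at long horizons, whatever the rewards.

## 1 Introduction

TD learning estimates the value function of a policy from one trajectory. When there are many states, the estimate is often a neural network. Following [18, 22], we consider

$$f_\theta(x)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),\qquad V_\omega=\{\theta:\ \|W_i-W_i^0\|\le\omega,\ 1\le i\le L\}.\tag{1}$$

Here $\sigma$ is the ReLU, $\|\cdot\|$ is the Frobenius norm, and the initial matrices $W_i^0$ have independent $\mathcal N(0,1/m)$ entries. Given the stochastic semi-gradient $\mathbf g^k$, the adaptive TD method of Sun, Li and Wang [18] performs

$$\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\quad v^k=v^{k-1}+\|\mathbf g^k\|^2,\quad \theta^{k+1}=\mathrm{Proj}_{V_\omega}\big(\theta^k-\eta\,\mathbf m^k/\sqrt{v^k}\big).\tag{2}$$

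Their analysis allows radii in the range

$$C_1d^{3/2}L^{-1}m^{-3/4}\le\omega\le C_2L^{-6}(\log m)^{-3},\tag{3}$$

and their complexity bounds take $\omega\asymp m^{-1/2}$. Their bound on the distance to the value function contains an approximation term, which is not estimated. They obtain a faster rate when $v^k$ grows like $k^\alpha$ with $\alpha<1$, and they close by asking whether the radius can be relaxed.

This paper shows that, on nearly orthogonal features, no relaxation to a fixed radius below $1$ makes the error small. The obstacle is the random function computed at initialization. The hidden layers cannot cancel it, so the output layer, whose norm is about $1$, has to be erased.

### 1.1 Related Works

**Neural TD.** Projected neural TD was analysed for two layers in [5], for deep ReLU networks in [22], and with adaptive steps in [18]. The works [12, 19] treat deep networks with smooth activations. Their constant radius refers to $\mathcal N(0,1)$ weights and corresponds to $\omega\asymp m^{-1/2}$ in (1). All these results bound the distance to the value function in terms of an approximation error of the search area.

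**The initial function.** The closest works are [24] and [6]. Zhang, Xu, Luo and Ma [24] showed that a random initial output adds generalization error in the neural tangent kernel (NTK) regime. They removed this error by an antisymmetric initialization; see also [7]. Chen, Li and Lin [6] determined the smoothness of the limiting Gaussian process relative to the NTK and derived a curse of dimensionality. The observation that the initial function is hard to unlearn is due to these papers. Their theorems concern the kernel regime.

**Approximation and capacity.** The lower bounds in [10, 11, 23] apply to linear spans of random features. Such spans contain zero, so the target has to be a hard function. Capacity bounds in terms of the distance from a reference point appear in [2, 15].

### 1.2 Difference from Existing Works and Technical Challenges

The linearization error in [18, 22], which rests on [1], contains the term $\omega^{4/3}\sqrt m$. It stops being small at $\omega\approx m^{-3/8}$. At constant radius, a constant fraction of the activations can change and a single neuron can contribute order $\sqrt m$ to the output. We must show that an error of order one survives all such perturbations, even when they are chosen after seeing the initialization.

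To our knowledge, no such lower bound was known for deep networks outside the kernel regime. We obtain it from a test function whose randomness is spread over about $m^2$ directions. This is just enough for a union bound over the nonlinear class.

### 1.3 Contributions

The following statements assume a fixed depth $L\ge3$ and a large width $m\ge d$.

- For nearly orthogonal features (Assumption 2) and fixed $\omega<1$, we bound from below the error of every network in $V_\omega$, for any target independent of the initialization (Theorem 1). The bound applies to every algorithm that outputs such a network, with any number of samples.
- We show that the threshold $1$ is exact, both for approximating linear value functions and for running (2) with zero rewards (Proposition 1).
- For the same features and the radii (3), we prove that $v^k$ is eventually at least linear in $k$, for every reward function (Proposition 2).
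- For the cube in large dimension and fixed $\omega<1$, the width needed to approximate zero with mean squared error $\epsilon$ lies between $d^{c\epsilon^{-1/4}}$ and $d^{C/\epsilon}$ (Proposition 3).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c,C>0$ may change from line to line. They depend only on $L$ and, where a fixed radius is specified, on that radius. The notation $o(1)$ refers to $m\to\infty$ unless stated otherwise.

### 2.1 Markov Decision Process

A fixed policy induces a Markov chain on a finite set $\mathcal X$ of state-action pairs, with transition operator $\mathcal P$. For a reward $r$ and a discount $\gamma\in(0,1)$, the value function is $Q_\pi=(\mathrm{Id}-\gamma\mathcal P)^{-1}r$.

**Assumption 1** *The chain is irreducible with stationary law $\mu$. The chain, the reward and the features are independent of the initialization.*

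We write $x\in\mathbb R^d$ for the feature vector of a pair, and also for the pair itself. Expectation under $\mu$ is $\mathbb E_x$. The norm and inner product of $L^2(\mu)$, for scalar or vector functions, are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. Recall that $\|\mathcal PF\|_\mu\le\|F\|_\mu$ [20].

**Assumption 2** *All features have unit norm. For an even integer $\ell\ge2$ and independent $x,x'\sim\mu$,*

$$\mathbb E\langle x,x'\rangle^\ell\le 2m^{-2}.$$

This forces $|\mathcal X|\ge m^2/2$. Up to a constant factor, that is the setting intended in [18, Section 2.2], where there are more state-action pairs than parameters. Any $m^2$ equally likely features with pairwise inner products at most $m^{-2/\ell}$ in absolute value satisfy the assumption.

**Example (the cube).** Let the state be a window of $d$ random signs that shifts by one place at each step, and let $x$ be the state divided by $\sqrt d$. Khintchine's inequality gives $\mathbb E\langle x,x'\rangle^\ell\le(\ell/d)^{\ell/2}$. Hence Assumption 2 holds whenever

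$$d\ge\ell^2\quad\text{and}\quad m\le d^{\ell/8}.\tag{4}$$

Thus $\ell$ is a constant when $m$ is polynomial in $d$. For instance, $m=d^7$ and $\omega=m^{-1/2}$ satisfy both (3) and (4) for large $d$, with $\ell=56$.

### 2.2 Neural Adaptive Temporal Difference Learning

In (1), $W_1$ is $m\times d$, $W_L$ is $1\times m$, and the other matrices are $m\times m$. Let $n=L-1$, and put $h_0=x$, $z_i=W_ih_{i-1}$ and $h_i=\sigma(z_i)$. Then $f_\theta=\sqrt m\,z_L$. The coordinates of these vectors are $z_{i,j}$ and $h_{i,j}$.

The semi-gradient is

$$\mathbf g^k=\Delta_k\nabla_\theta f_{\theta^k}(x_k),\qquad \Delta_k=f_{\theta^k}(x_k)-r(x_k)-\gamma f_{\theta^k}(x_{k+1}).$$

We start (2) at the initialization, with $\mathbf m^0=0$ and any $v^0>0$, $\eta>0$ and $\beta\in[0,1)$. The approximation error is

$$\mathcal E(\omega,Q)=\min_{\theta\in V_\omega}\|f_\theta-Q\|_\mu^2 .$$

### 2.3 Some Useful Properties

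Let $Z$ have independent $\mathcal N(0,1/m)$ entries. We use two standard facts [14, 21]. First, if $Z$ is a matrix with both dimensions at most $m$, then $\|Z\|_{\rm op}\le3$ with probability at least $1-e^{-m/2}$. Second, Gaussian isoperimetry gives

$$\mathbb P(Z\in\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathrm{dist}(Z,\mathcal A)\ge t)\le e^{-mt^2/2}.\tag{5}$$

The next two lemmas adapt known arguments. Lemma 1(b) is the Gaussian shift argument of [13, 14], and the duality in Lemma 2 is used in [8].

**Lemma 1** *(a) If $\Phi$ is $\Lambda$-Lipschitz on a set $\mathcal O$ with $\mathbb P(Z\in\mathcal O)\ge3/4$, then*

$$\mathbb P\big(Z\in\mathcal O,\ |\Phi(Z)|>4\mathbb E|\Phi(Z)|+\Lambda t\big)\le e^{-mt^2/2}.$$

*(b) Let $\Theta$ lie in a Euclidean ball of radius $D$, and let $\Psi$ be a continuous map into a normed space. Suppose that $\mathbb P(\|\Psi(\theta+\nu Z)-\Psi(\theta)\|\le\rho)\ge1/2$ for every $\theta\in\Theta$. Then $\Psi(\Theta)$ contains a $2\rho$-net of itself with at most $4\exp(mD^2/\nu^2)$ elements.*

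**Lemma 2** *Let $g\sim\mathcal N(0,1)$ and $\ell\ge2$. There is $\psi:\mathbb R\to[-1,1]$ such that $\mathbb E[\psi(g)g^j]=0$ for $0\le j<\ell$ and $\tau:=\mathbb E[\sigma(g)\psi(g)]\ge c/\ell$, with $c$ absolute.*

## 3 Main Results

### 3.1 Roadmap

To neuron $j$ of the last hidden layer we attach a test function $\chi_j\in L^2(\mu)$. It depends only on the initial weights of that neuron and of the earlier layers.

- **Step 1.** For every $\theta\in V_1$, any constant fraction of the neurons is positively correlated, in total, with its own test functions. Also, few neurons lie near the kink of the ReLU (Lemmas 4 and 5).
- **Step 2.** Networks with few neurons near the kink have metric entropy $o(m^2)$. We deduce that a network which omits some neurons is almost uncorrelated with their test functions (Lemma 6).
- **Step 3.** If $\omega<1$, a constant fraction of the output weights keeps its original order of magnitude. We delete a random half of these neurons and double the other half. Steps 1 and 2 then force $f_\theta-Q$ to be large.

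Step 3 is a form of decoupling by a random subset [21, Section 6.1]. Step 1 conditions on part of a Gaussian matrix, as in [3]. Step 2 uses stability under weight noise, as in [16].

### 3.2 The Radius Threshold

**Theorem 1** *Fix $L\ge3$ and $\omega\in(0,1)$. There are $c_0>0$ and $m_0$, depending only on $L$ and $\omega$, with the following property. Suppose that $m\ge\max\{m_0,d\}$ and that Assumption 2 holds with $\ell\le\log m/(120\log\log m)$. Then, for every $Q:\mathcal X\to\mathbb R$ independent of the initialization,*

$$\mathcal E(\omega,Q)\ge c_0\,\ell^{-4}$$

*with probability at least $1-\exp(-(1-\omega)^2m/8)$.*

The sets $V_\omega$ are nested, so the case $\omega=1/2$ covers the whole range (3). On the cube at polynomial width, any valid bound on $\|f_{\theta^k}-Q_\pi\|_\mu^2$ must therefore contain a term of constant order. In particular, the approximation term in [18, Proposition 2] cannot be removed. This does not conflict with convergence to the approximate stationary point used in [18], since that point depends on the initialization.

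The conclusion fails as soon as the radius exceeds $1$.

**Proposition 1** *Fix $L\ge3$ and $\omega>1$, and let the features have unit norm.*

*(a) If $Q(x)=\langle u,x\rangle$ for a deterministic $u$ with $\|u\|^2=o(m)$, then $\mathcal E(\omega,Q)\to0$ in probability.*

*(b) Let Assumption 1 hold with $r=0$. With probability at least $1-e^{-(\omega-1)^2m/2}$ over the initialization, the iterates of (2) satisfy $K^{-1}\sum_{k\le K}\|f_{\theta^k}-Q_\pi\|_\mu^2\to0$ almost surely as $K\to\infty$.*

The acceleration in [18] requires its Condition 1, which bounds $v^K$ by $K^\alpha$ with $\alpha<1$, up to logarithms and a factor depending on $m$. On our features this condition fails for all large $K$.

**Proposition 2** *Fix $L\ge3$. There are $\omega_L,c>0$, depending only on $L$, such that the following holds for large $m$. Let $\omega\le\omega_L$ and $d\le\sqrt m$; both follow from (3). Let Assumptions 1 and 2 hold with $\ell$ as in Theorem 1. With probability at least $1-e^{-cm}$ over the initialization,*

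$$\liminf_{K\to\infty}v^K/K\ge c(1-\gamma)^2m\,\ell^{-4}\quad\text{almost surely}.$$

Below the threshold, width can make up for radius, but only at a superpolynomial cost.

**Proposition 3** *Fix $L\ge3$ and $\omega\in(0,1)$, and let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. For small $\epsilon>0$ and $d\ge d_0(\epsilon,L,\omega)$:*

*(a) If $d\le m\le d^{c\epsilon^{-1/4}}$, then for each fixed $Q$ we have $\mathcal E(\omega,Q)>\epsilon$ with probability at least $1-e^{-cm}$.*

*(b) If $m\ge d^{C/\epsilon}$, then $\mathcal E(\omega,0)\le\epsilon$ with probability at least $1/2$.*

## 4 Conclusions

On nearly orthogonal features, a wide ReLU network of fixed depth $L\ge3$ cannot approximate a prescribed value function within any fixed radius below the norm of its initial output layer. This limits projected TD with any stepsize or momentum. The result concerns independent Gaussian initialization. It does not apply when the initial output is subtracted or symmetrized away [7, 24], and it shows that this choice matters far outside the kernel regime.

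We have not optimized $m_0$, which is very large in our proof. Three questions remain. 1) What is the correct power of $1/\epsilon$ in Proposition 3? 2) What is the threshold in fixed dimension, where Assumption 2 fails? 3) Does (2) converge for $\omega>1$ with nonzero rewards?

# Supplementary Materials

## A Other Technical Lemmas

Lemmas 3–6 assume the hypotheses of Theorem 1. Set

$$\delta=(\log m)^{-3},\qquad\omega'=(1+\omega)/2,$$

and fix $\kappa>0$ with $2\kappa+(40\kappa)^{1/4}<1-\omega'$. Take $\psi$ and $\tau$ from Lemma 2. Since $\tau\ge c/\log m$, we have $\delta=o(\tau^2)$.

**Probes.** Define the following functions of $x$, with $\psi$ applied coordinatewise:

$$p_1=W_1^0x,\qquad q_1=m^{-1/2}\psi(\sqrt m\,W_1^0x),\qquad p_i=W_i^0p_{i-1},\quad q_i=W_i^0q_{i-1}\quad(2\le i<n).$$

Let $\mathcal G$ be the event that $\|W_i^0\|_{\rm op}\le3$ for $i\le n$ and

$$\mathbb E_{x,x'}\langle q_i(x),q_i(x')\rangle^4\le Cm^{-2}\qquad(i<n).\tag{6}$$

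On $\mathcal G$, every $\theta\in V_1$ has hidden matrices of operator norm at most $4$. The vectors $z_i,h_i$ ($i\le n$) and $p_i,q_i$ then have norm at most $C$ at every $x$.

Write $\Sigma_y=\mathbb E_x[yy^\top]$, so that $\|\Sigma_y\|_{\rm op}^2\le\mathbb E\langle y(x),y(x')\rangle^2$. Assumption 2 gives $\|\Sigma_x\|_{\rm op}\le(2m^{-2})^{1/\ell}\le2\delta^{80}$. Together with (6), this shows that on $\mathcal G$,

$$\|\Sigma_y\|_{\rm op}\le C\delta^{78}\qquad\text{for }y\in\{x,p_i,q_i\}.\tag{7}$$

We say that a property holds *typically* if the part of $\mathcal G$ on which it fails has probability $o(1)$. When we condition on some layers, we assume that they satisfy the conditions in $\mathcal G$ that involve only them.

**Test functions.** Put $q=q_{n-1}$, and let $\mathcal K$ be the positive semidefinite operator on $L^2(\mu)$ with kernel $\langle q(x),q(x')\rangle^2$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $(\delta m)^{-2}$. Let $\xi_1,\dots,\xi_m$ be the rows of $\sqrt m\,W_n^0$. They are standard Gaussian vectors, independent of $q$ and $\Pi$. Define

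$$\chi_j=\Pi\big[\langle\xi_j,q\rangle^2-\|q\|^2\big],\qquad\bar\chi_j=\min\{\langle\xi_j,q\rangle^2,\log^2m\}-\|q\|^2,\qquad T_b=m^{-1/2}\sum_jb_j\chi_j .$$

**Lemma 3** *With probability at least $0.8$, the event $\mathcal G$ holds and*

$$\max_{b\in[-1,1]^m}\|T_b\|_\mu\le C,\qquad\frac1m\sum_j\|\chi_j-\bar\chi_j\|_\mu^2\le C\delta^2.\tag{8}$$

For a probe $u=u(x)$, we use three functions of $(z,s)\in\mathbb R^2$:

$$\varphi_1=\sigma(z)s,\qquad\varphi_2=(2-\delta^{-6}|z|)_+,\qquad\varphi_3=\sigma(z)\big(\min\{s^2,\log^2m\}-\|u\|^2\big).$$

**Lemma 4** *Fix $2\le i\le n$. Typically, for every $\theta\in V_1$ there are $\tilde y,\tilde t:\mathcal X\to\mathbb R^m$, of norm at most $C$ at every $x$, with the following property. For $u\in\{p_{i-1},q_{i-1}\}$, $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$ and every $I\subseteq[m]$,*

$$\mathbb E_x|\langle h_{i-1}-\tilde y,u\rangle|\le C\delta^7,\tag{9}$$

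$$\mathbb E_x\Big|\frac1m\sum_{j\in I}\Big[\varphi\big(\sqrt m\,z_{i,j},\sqrt m(W_i^0u)_j\big)-\mathbb E_\xi\,\varphi\big(\langle\xi,\tilde y\rangle+\sqrt m\,\tilde t_j,\langle\xi,u\rangle\big)\Big]\Big|\le C\delta^7,\tag{10}$$

*where $\xi$ is an independent standard Gaussian vector.*

**Lemma 5** *There is a constant $C_*$ such that, typically, every $\theta\in V_1$ satisfies*

$$\frac1m\sum_j\mu\big(\sqrt m\,|z_{i,j}|\le\delta^6\big)\le C_*\delta^6\qquad(1\le i\le n),\tag{11}$$

$$m^{-1/2}\sum_{j\in I}\langle\bar\chi_j,h_{n,j}\rangle_\mu\ge c\tau^2\qquad\text{whenever }|I|\ge\kappa m.\tag{12}$$

**Lemma 6** *Typically, if (8) holds, then so does the following. Let $J\subseteq[m]$, and let $b\in[-1,1]^m$ be supported on $J$. Let $\theta$ have the hidden layers of a point of $V_1$, and an output layer that vanishes on $J$ and satisfies $\|W_L\|\le6$. Then*

$$|\langle T_b,f_\theta-Q\rangle_\mu|\le C\delta\,(1+\|f_\theta-Q\|_\mu).$$

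The last lemma is a standard averaging statement, used only for the propositions.

**Lemma 7** *Under Assumption 1, for any finite radius, the iterates of (2) satisfy $\mathbf m^k/\sqrt{v^k}\to0$. Let $H(\theta,x,x')$ be continuous in $\theta$, and let $\bar H(\theta)$ be its mean over a stationary transition $(x,x')$. Then, almost surely as $K\to\infty$,*

$$\frac1K\sum_{k\le K}\big[H(\theta^k,x_k,x_{k+1})-\bar H(\theta^k)\big]\to0 .$$

## B Proof of Theorem 1

We first prove the bound on $V_{\omega'}$ with probability at least $1/2$. Put $w^0=\sqrt m\,W_L^0$. With probability $1-o(1)$,

$$(1-\kappa)\sqrt m\le\|w^0\|\le2\sqrt m,\qquad\sum_j(w_j^0)^4\le4m.$$

These bounds and the conclusions of Lemmas 3, 5 and 6 hold together with probability at least $0.8-o(1)\ge1/2$. Assume that they do.

Take $\theta\in V_{\omega'}$. Put $w=\sqrt m\,W_L$, $F=f_\theta-Q$ and

$$I=\{j:\kappa\le|w_j|\le1/\kappa\}.$$

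We claim that $|I|\ge\kappa m$. Since $\|w\|\le3\sqrt m$, at most $9\kappa^2m$ coordinates exceed $1/\kappa$ in absolute value. If the claim fails, then $M=\{j:|w_j|\ge\kappa\}$ has at most $10\kappa m$ elements. By Cauchy–Schwarz, $\|w_M^0\|\le(40\kappa)^{1/4}\sqrt m$. Therefore

$$\|w-w^0\|\ge\|w^0_{M^c}\|-\kappa\sqrt m\ge\big(1-2\kappa-(40\kappa)^{1/4}\big)\sqrt m>\omega'\sqrt m,$$

which contradicts $\theta\in V_{\omega'}$.

Set $b_j=\kappa/w_j$ on $I$ and $b_j=0$ elsewhere, so that $b\in[-1,1]^m$. Let $(\varepsilon_j)_{j\in I}$ be independent uniform signs, and define

$$F^\varepsilon=F+\sum_{j\in I}\varepsilon_jw_jh_{n,j},\qquad b_j^\varepsilon=\frac{1-\varepsilon_j}2\,b_j\quad(j\in I),$$

with $b^\varepsilon$ zero outside $I$. The network $F^\varepsilon+Q$ has the same hidden layers as $\theta$. Its output layer has norm at most $6$ and vanishes on $J=\{j\in I:\varepsilon_j=-1\}$, the support of $b^\varepsilon$. So Lemma 6 applies for every $\varepsilon$. Moreover,

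$$\mathbb E_\varepsilon\|F^\varepsilon\|_\mu^2=\|F\|_\mu^2+\sum_{j\in I}w_j^2\|h_{n,j}\|_\mu^2\le\|F\|_\mu^2+\kappa^{-2}\|h_n\|_\mu^2 .$$

It follows that

$$\big|\mathbb E_\varepsilon\langle T_{b^\varepsilon},F^\varepsilon\rangle_\mu\big|\le C\delta(1+\|F\|_\mu).\tag{13}$$

On the other hand, expanding the product and using $b_jw_j=\kappa$ gives

$$2\,\mathbb E_\varepsilon\langle T_{b^\varepsilon},F^\varepsilon\rangle_\mu=\langle T_b,F\rangle_\mu-\kappa\,m^{-1/2}\sum_{j\in I}\langle\chi_j,h_{n,j}\rangle_\mu.\tag{14}$$

By (8), the first term on the right is at most $C\|F\|_\mu$. By (12), (8) and Cauchy–Schwarz,

$$m^{-1/2}\sum_{j\in I}\langle\chi_j,h_{n,j}\rangle_\mu\ge c\tau^2-C\delta .$$

Thus (13) and (14) yield $c\tau^2\le C\|F\|_\mu+C\delta$. Since $\delta=o(\tau^2)$ and $\tau\ge c/\ell$, we obtain $\|F\|_\mu^2\ge c_0\ell^{-4}$.

It remains to improve the probability. Let $\mathcal A$ be the set of initializations for which $\mathcal E(\omega',Q)\ge c_0\ell^{-4}$. We have shown that it has probability at least $1/2$. If an initialization is at distance less than $\omega'-\omega$ from a point of $\mathcal A$, then its set $V_\omega$ lies inside the set $V_{\omega'}$ of that point. Now (5), with $t=(1-\omega)/2$, proves the theorem. ∎

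## C Proofs of the Propositions

### C.1 Proof of Proposition 1

(a) Keep the hidden layers at their initial values. Put $u_0=u$, $u_i=W_i^0u_{i-1}$ and $W_L=2^nm^{-1/2}u_n^\top$. Then $\mathbb E\|W_L\|^2=4^n\|u\|^2/m\to0$, while $\|W_L^0\|\to1$ in probability. So this network lies in $V_\omega$ with probability $1-o(1)$.

Fix $x$. Given the earlier layers, $\langle u_i,h_i\rangle$ has mean $\frac12\langle u_{i-1},h_{i-1}\rangle$ and variance at most $3\|u_{i-1}\|^2\|h_{i-1}\|^2/m$. Since $f_\theta=2^n\langle u_n,h_n\rangle$, we get $\mathbb E\|f_\theta-Q\|_\mu^2\le C\|u\|^2/m\to0$.

(b) We combine the AdaGrad telescoping argument [9] with homogeneity, which was used for TD in [4]. By Gaussian concentration, $\|W_L^0\|\le\omega$ with the stated probability. The zero vector is then a feasible output layer.

Let $a^k$ be the output layer of $\theta^k$, let a subscript $L$ denote the output block, and put $\eta_k=\eta/\sqrt{v^k}$. The projection acts separately on each layer, so

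$$\|a^{k+1}\|^2\le\|a^k\|^2-2\eta_k\langle\mathbf m_L^k,a^k\rangle+\eta_k^2\|\mathbf m^k\|^2 .$$

The sequences $a^k$, $\mathbf g^k$ and $\mathbf m^k$ are bounded. The stepsizes are nonincreasing, with $1/\eta_K=O(\sqrt K)$, and $\eta_k\|\mathbf m^k\|\to0$ by Lemma 7. Dividing by $2\eta_k$ and summing gives $\sum_{k\le K}\langle\mathbf m^k_L,a^k\rangle\le o(K)$ as $K\to\infty$.

We have $\mathbf g^k=\mathbf m^k+\frac\beta{1-\beta}(\mathbf m^k-\mathbf m^{k-1})$ and $a^{k+1}-a^k\to0$. Summation by parts therefore gives $\sum_{k\le K}\langle\mathbf g_L^k,a^k\rangle\le o(K)$.

Finally, $\langle\mathbf g_L^k,a^k\rangle=\Delta_kf_{\theta^k}(x_k)$. For $r=0$ and fixed $\theta$, the stationary mean of this expression is

$$\langle f_\theta,(\mathrm{Id}-\gamma\mathcal P)f_\theta\rangle_\mu\ge(1-\gamma)\|f_\theta\|_\mu^2 .$$

Lemma 7 completes the proof, since $Q_\pi=0$. ∎

### C.2 Proof of Proposition 2

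Fix a unit vector $x$. At initialization, each hidden layer multiplies the squared norm by an average of $m$ independent copies of $\sigma(g)^2$. This average is at least $1/4$ except with probability $e^{-cm}$.

When the operator norms are at most $3$, the map $x\mapsto h_n$ is $3^n$-Lipschitz. A union bound over a net of the sphere with $e^{Cd}$ points then gives $\|h_n\|\ge2^{-n-1}$ on the whole sphere, with probability at least $1-e^{-cm}$. Moving within $V_\omega$ changes $h_n$ by at most $C\omega$. So for a small $\omega_L\le1/2$, we have $\|h_n\|\ge c$ throughout $V_{\omega_L}$. The output block of the semi-gradient now gives $\|\mathbf g^k\|^2\ge cm\Delta_k^2$.

For fixed $\theta$, Jensen's inequality shows that the stationary mean of the squared TD error is at least

$$\|(\mathrm{Id}-\gamma\mathcal P)(f_\theta-Q_\pi)\|_\mu^2\ge(1-\gamma)^2\,\mathcal E(1/2,Q_\pi).$$

Apply Theorem 1 and Lemma 7. ∎

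### C.3 Proof of Proposition 3

(a) Let $\ell$ be the largest even integer with $c_0\ell^{-4}>\epsilon$, and combine (4) with Theorem 1.

(b) Keep the hidden layers at their initial values, and condition on their operator norms being at most $3$. Flipping one coordinate of $x$ changes $h_n$ by at most $2\cdot3^n/\sqrt d$. By the total influence formula [17, Section 2.3], the Fourier–Walsh coefficients of $h_n$ satisfy $\sum_S|S|\,\|\hat h_n(S)\|^2\le9^n$.

Let $N=\lceil10\cdot9^n/\epsilon\rceil$, and let $P$ project onto the span of the coefficients with $|S|\le N$. Its rank is at most $(d+1)^N$. Choose $W_L=W_L^0(\mathrm{Id}-P)$. Taking expectations over $W_L^0$ gives

$$\mathbb E\|f_\theta\|_\mu^2=\|(\mathrm{Id}-P)h_n\|_\mu^2\le\frac{9^n}N\le\frac\epsilon{10},\qquad\mathbb E\|W_L-W_L^0\|^2\le\frac{(d+1)^N}m\le\frac{\omega^2}{10}.$$

Markov's inequality completes the proof. ∎

## D Proofs of Technical Lemmas

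### D.1 Proof of Lemma 1

(a) By Markov's inequality, the set $\mathcal O\cap\{|\Phi|\le4\mathbb E|\Phi|\}$ has probability at least $1/2$. Apply (5) to it.

(b) Let $\bar\theta$ be the centre of the ball. Suppose that $\theta_1,\dots,\theta_N\in\Theta$ have images at pairwise distances greater than $2\rho$. The sets $A_j=\{\theta:\|\Psi(\theta)-\Psi(\theta_j)\|\le\rho\}$ are disjoint. The density of $\theta_j+\nu Z$ with respect to the law of $\bar\theta+\nu Z$ has second moment at most $e^{mD^2/\nu^2}$. By Cauchy–Schwarz,

$$\tfrac14\le\mathbb P(\theta_j+\nu Z\in A_j)^2\le e^{mD^2/\nu^2}\,\mathbb P(\bar\theta+\nu Z\in A_j).$$

Summing over $j$ bounds $N$. A maximal separated set is the required net. ∎

### D.2 Proof of Lemma 2

All norms here are with respect to the standard Gaussian measure. By $L^1$–$L^\infty$ duality, we can take $\tau=\|\sigma-R\|_1$, where $R$ is a best $L^1$ approximation to $\sigma$ among polynomials of degree less than $\ell$.

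We have $\|R\|_1\le2\|\sigma\|_1\le1$. Hypercontractivity [17] gives $\|R\|_4\le3^{\ell/2}\|R\|_2$, and Hölder's inequality gives $\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}$. Hence $\|R\|_2\le3^\ell$.

The projection of $\cos(tg)$ onto degrees below $\ell$ has squared norm at most

$$e^{-t^2}\sum_{j<\ell}t^{2j}/j!\le2^\ell e^{-t^2/2}.$$

Thus $|\mathbb E[R(g)\cos tg]|\le5^\ell e^{-t^2/4}$. Two integrations by parts and the Riemann–Lebesgue lemma give $t^2\,\mathbb E[\sigma(g)\cos tg]\to-1/\sqrt{2\pi}$ as $t\to\infty$. Taking $t^2=C\ell$ with $C$ large, we get

$$\tau\ge|\mathbb E[(\sigma-R)(g)\cos tg]|\ge\frac1{4C\ell}-(5e^{-C/4})^\ell\ge\frac1{8C\ell}.\qquad∎$$

### D.3 Proof of Lemma 3

An average of $m$ independent copies of a variable $Y$ has fourth moment at most $8(\mathbb EY)^4+Cm^{-2}\mathbb EY^4$.

The inner product $\langle q_1(x),q_1(x')\rangle$ is such an average, with $|Y|\le1$. The Hermite expansion of $\psi$ has no terms of degree below $\ell$, so $|\mathbb EY|\le\langle x,x'\rangle^\ell$. By Assumption 2, the fourth moment averaged over $x,x'$ is at most $Cm^{-2}$.

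For $i\ge2$, condition on the earlier layers. Then $\langle q_i(x),q_i(x')\rangle$ is again such an average, with mean $\langle q_{i-1}(x),q_{i-1}(x')\rangle$ and $\mathbb EY^4\le C\|q_{i-1}(x)\|^4\|q_{i-1}(x')\|^4$. Since $\mathbb E\|q_i(x)\|^8\le C$, induction proves (6) in expectation. By Markov's inequality, $\mathbb P(\mathcal G)\ge0.9$ if the constant in (6) is large enough.

Now condition on the layers below $n$. We have $\mathrm{tr}\,\mathcal K\le C$ and, by (6), $\mathrm{tr}\,\mathcal K^2\le Cm^{-2}$. The functions $\chi_j^\circ=\langle\xi_j,q\rangle^2-\|q\|^2$ are independent and centred, with covariance operator $2\mathcal K$. Hence $\mathbb E\|\chi_j\|_\mu^2\le C$, and $\mathbb E\langle\chi_j,\chi_{j'}\rangle_\mu^2\le4\,\mathrm{tr}\,\mathcal K^2$ for $j\ne j'$. So the right side of

$$\max_b\|T_b\|_\mu^2\le\frac1m\sum_{j,j'}|\langle\chi_j,\chi_{j'}\rangle_\mu|$$

has expectation at most $C$. Next,

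$$\mathbb E\|\chi_j-\chi_j^\circ\|_\mu^2=2\,\mathrm{tr}\big((\mathrm{Id}-\Pi)\mathcal K\big)\le2(\delta m)^2\,\mathrm{tr}\,\mathcal K^2\le C\delta^2.$$

Gaussian tails give $\mathbb E\|\chi_j^\circ-\bar\chi_j\|_\mu^2\le Ce^{-c\log^2m}$. By Markov's inequality, (8) fails with conditional probability at most $0.1$. ∎

### D.4 Proof of Lemma 4

Condition on the layers below $i$. Write $W=W_i^0$, $U_l=W_l-W_l^0$ and $\zeta=\delta^{13}$. Each $\varphi$ satisfies

$$|\varphi(z,s)-\varphi(z',s')|\le C\delta^{-6}(1+|z|+|z'|+|s|+|s'|)(|z-z'|+|s-s'|).\tag{15}$$

By Cauchy–Schwarz, the map $(z,s)\mapsto m^{-1}\sum_{j\in I}\varphi(\sqrt m\,z_j,\sqrt m\,s_j)$ is then $C\delta^{-6}$-Lipschitz on pairs of vectors of norm at most $C$.

*A net.* Consider the map $\Psi(U_1,\dots,U_i)=(h_{i-1},U_ih_{i-1})$ into $L^2(\mu;\mathbb R^{2m})$. It does not involve $W$. Suppose that all $\|U_l\|\le1$. Adding noise $\zeta Z$ whose blocks satisfy $\|Z_l\|_{\rm op}\le3$ moves $\Psi$ by at most $C\zeta$. Lemma 1(b) therefore gives a $C\zeta$-net with at most $\exp(Cm/\zeta^2)$ elements. Each element $(y,t)$ is bounded by $C$ at every $x$.

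Fix such an element. Let $P$ project onto the orthogonal complement of the leading $\lceil\zeta^{-4}\rceil$ eigenvectors of $\Sigma_y$. Define

$$\tilde y=Py,\qquad\tilde t=t+W(\mathrm{Id}-P)y,$$

so that $Wy+t=W\tilde y+\tilde t$. From $\mathrm{tr}\,\Sigma_y\le C$ and (7),

$$\|\Sigma_{\tilde y}\|_{\rm op}\le C\zeta^4,\qquad\|\Sigma_{Pu}\|_{\rm op}\le C\zeta^6,\qquad\|u-Pu\|_\mu^2\le C\zeta^2.\tag{16}$$

*Concentration at one element.* Condition also on $W(\mathrm{Id}-P)$, and assume that its operator norm is at most $3$. Then $\tilde t$ is fixed and bounded by $C$. The matrix $WP$ has the law of $ZP$, for a fresh Gaussian matrix $Z$.

Let $\Phi(Z)$ be the left side of (10) after the following replacements:

- $z_i$ becomes $Z\tilde y+\tilde t$;
- $W_i^0u$ becomes $ZPu$;
- $\langle\xi,u\rangle$ becomes $\langle\xi,Pu\rangle$.

For fixed $x$, the summands are now independent and centred. By (15), summand $j$ has variance at most $C\delta^{-12}(1+m\tilde t_j^2)$. Hence $\mathbb E\Phi\le C\delta^{-6}m^{-1/2}$.

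For any matrix $B$ and vector function $a$, we have $\|Ba\|_\mu\le\|B\|\,\|\Sigma_a\|_{\rm op}^{1/2}$. By (16), $\Phi$ is therefore $C\delta^{-6}\zeta^2$-Lipschitz on $\{\|ZP\|_{\rm op}\le3\}$. Apply Lemma 1(a) with deviation parameter $C'/\zeta$. On this set it gives

$$\Phi\le C\delta^{-6}\zeta=C\delta^7,$$

except with probability $\exp(-C'^2m/(2\zeta^2))$. For large $C'$, this permits a union bound over the net, the $2^m$ sets $I$, and the choices of $u$ and $\varphi$.

*Passing to all parameters.* Given $\theta$, take the nearest element $(y,t)$ of the net. On $\mathcal G$ we have $\|z_i-(W\tilde y+\tilde t)\|_\mu\le C\zeta$. By (15), (16) and Cauchy–Schwarz, undoing the three replacements costs at most $C\delta^{-6}\zeta$. This proves (10). Finally,

$$\langle h_{i-1}-\tilde y,u\rangle=\langle h_{i-1}-y,u\rangle+\langle y,u-Pu\rangle,$$

which gives (9). ∎

### D.5 Proof of Lemma 5

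We say *for most $x$* to mean outside a set of $\mu$-measure at most $C\delta^6$. By Markov's inequality, an error of $L^1(\mu)$-norm at most $C\delta^7$ is at most $\delta$ for most $x$. Along with (11), we prove by induction that, for $i<n$ and most $x$,

$$\langle h_i,p_i\rangle\ge c,\qquad\langle h_i,q_i\rangle\ge c\tau.\tag{17}$$

*The first layer.* At initialization and for fixed $x$, consider

$$\langle h_1,p_1\rangle,\qquad\langle h_1,q_1\rangle,\qquad\frac1m\sum_j\varphi_2(\sqrt m\,z_{1,j}).$$

These are averages of $m$ independent terms of bounded variance. Their means are $1/2$, $\tau$, and at most $C\delta^6$, respectively. Typically, each is within $\delta^7$ of its mean in $L^1(\mu)$.

For $\theta\in V_1$, (7) gives $\|(W_1-W_1^0)x\|_\mu\le C\delta^{39}$. So each quantity changes by at most $C\delta^{33}$ in $L^1(\mu)$. Since $\varphi_2\ge1$ on $[-\delta^6,\delta^6]$, we obtain (11) and (17) for $i=1$.

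*Later layers.* Let $2\le i\le n$, assume (17) for $i-1$, and take $\tilde y,\tilde t$ from Lemma 4. By (9), for most $x$,

$$\langle\tilde y,p_{i-1}\rangle\ge c,\qquad\langle\tilde y,q_{i-1}\rangle\ge c\tau,\qquad\text{and hence }c\le\|\tilde y\|\le C.\tag{18}$$

Let $Y_j=\langle\xi,\tilde y\rangle+\sqrt m\,\tilde t_j$. Let $\pi_j=\mathbb P(Y_j>0)$, and let $\rho_j$ be the density of $Y_j$ at zero. Gaussian integration by parts gives

$$\mathbb E_\xi[\sigma(Y_j)\langle\xi,u\rangle]=\pi_j\langle\tilde y,u\rangle,\qquad\mathbb E_\xi\big[\sigma(Y_j)(\langle\xi,u\rangle^2-\|u\|^2)\big]=\rho_j\langle\tilde y,u\rangle^2.\tag{19}$$

If $\tilde y=0$, both expectations are zero.

Since $\|\tilde t\|\le C$, all but $\kappa m/2$ indices satisfy $\sqrt m\,|\tilde t_j|\le C\sqrt{2/\kappa}$. Where (18) holds, these indices have $\pi_j\ge c$ and $\rho_j\ge c$. For $i<n$, the first identity in (19), together with (10) for $\varphi_1$ and $I=[m]$, now gives (17).

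Where (18) holds, every $Y_j$ has density at most $C$, so $\mathbb E_\xi\varphi_2(Y_j)\le C\delta^6$. Elsewhere we use $\varphi_2\le2$. Thus (10) for $\varphi_2$ gives (11).

*The last hidden layer.* Take $i=n$, $u=q$ and $\varphi=\varphi_3$ in (10). The $\mu$-mean of the empirical term there is the left side of (12).

In the Gaussian term, removing the truncation at $\log^2m$ costs at most $Ce^{-c\log^2m}$. By (19), what remains is

$$\langle\tilde y,q\rangle^2\,\frac1m\sum_{j\in I}\rho_j .$$

This is nonnegative for all $x$. When $|I|\ge\kappa m$, it is at least $c\tau^2$ for most $x$. Since $\delta=o(\tau^2)$, (12) follows. ∎

### D.6 Proof of Lemma 6

Fix $J$, and condition on all initial hidden weights except $(\xi_j)_{j\in J}$. Delete the neurons in $J$ from layer $n$. Let $\Theta_J$ be the set of parameters of this smaller network such that:

- every hidden matrix is within distance $1$ of its initial value and has operator norm at most $4$;
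- $\|W_L\|\le6$;
- (11) holds with the sums taken over the remaining neurons.

This set does not depend on $(\xi_j)_{j\in J}$. By Lemma 5, typically every network in the statement of the lemma is represented in the corresponding $\Theta_J$. If $J=[m]$, the only such function is zero and the next step is unnecessary.

*Entropy of the class.* Fix $\theta\in\Theta_J$. Put $\nu=\delta^{-2}m^{-1/2}$, and use primes for the network with parameter $\theta+\nu Z$. Let $D_i=\mathrm{diag}(\mathbf 1\{z_{i,j}>0\})$, and define

$$\dot z_1=Z_1x,\qquad\dot z_{i+1}=W_{i+1}D_i\dot z_i+Z_{i+1}h_i .$$

For fixed $x$, each $\dot z_i$ is a centred Gaussian vector. By induction, its covariance has operator norm at most $C/m$. Set

$$e_i=z_i'-z_i-\nu\dot z_i,\qquad R_i=\sigma(z_i+\nu\dot z_i)-\sigma(z_i)-\nu D_i\dot z_i .$$

Then $e_1=0$ and

$$e_{i+1}=W_{i+1}\big[\sigma(z_i')-\sigma(z_i)-\nu D_i\dot z_i\big]+\nu Z_{i+1}(h_i'-h_i).$$

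With probability $1-o(1)$, all $\|Z_i\|_{\rm op}\le3$. In that case $\|h_i'-h_i\|\le C\nu$, so $\|e_{i+1}\|\le6\|e_i\|+6\|R_i\|+C\nu^2$. Consequently,

$$\|f_{\theta+\nu Z}-f_\theta\|_\mu\le\sqrt m\Big(\nu\|\dot z_L\|_\mu+C\sum_{i\le n}\|R_i\|_\mu+C\nu^2\Big).\tag{20}$$

Coordinatewise, $|R_{i,j}|\le\nu|\dot z_{i,j}|\,\mathbf 1\{|z_{i,j}|\le\nu|\dot z_{i,j}|\}$. So we always have $\mathbb ER_{i,j}^2\le C\nu^2/m$. If $\sqrt m\,|z_{i,j}|>\delta^6$, we also have

$$\mathbb ER_{i,j}^2\le\nu^4\,\mathbb E\dot z_{i,j}^4/z_{i,j}^2\le C\nu^4\delta^{-12}/m.$$

Using (11), we obtain

$$\mathbb E\|R_i\|_\mu^2\le C\nu^2(\delta^6+\nu^2\delta^{-12})\le C\nu^2\delta^6 .$$

The right side of (20) therefore has expectation at most $C(\nu+\sqrt m\,\nu\delta^3+\sqrt m\,\nu^2)\le C\delta$. By Markov's inequality and Lemma 1(b), the class $\{f_\theta:\theta\in\Theta_J\}$ has a $C\delta$-net $\mathcal N_J$ in $L^2(\mu)$ with

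$$\log|\mathcal N_J|\le Cm/\nu^2=C\delta^4m^2 .$$

This net does not depend on $(\xi_j)_{j\in J}$.

*Concentration at one element.* Fix $f\in\mathcal N_J$ and $b\in\{\pm1\}^J$. Put $F=f-Q$ and $B=\mathbb E_x[(\Pi F)\,qq^\top]$. By the definition of $\Pi$,

$$\|B\|^2=\langle\Pi F,\mathcal K\Pi F\rangle_\mu\le(\delta m)^{-2}\|F\|_\mu^2 .$$

Now let $Z$ denote the matrix formed by the rows $J$ of $W_n^0$. Then

$$\langle T_b,F\rangle_\mu=\sqrt m\,\mathrm{tr}\big(\mathrm{diag}(b)ZBZ^\top\big)-m^{-1/2}(\mathrm{tr}B)\sum_{j\in J}b_j .$$

As a function of $Z$, this is centred and has variance at most $2\|B\|^2$. It is $6\sqrt m\,\|B\|$-Lipschitz on $\{\|Z\|_{\rm op}\le3\}$. Apply Lemma 1(a) with $t=C'\delta^2\sqrt m$. On this set it gives

$$|\langle T_b,F\rangle_\mu|\le C\delta^2m\|B\|\le C\delta\|F\|_\mu,$$

except with probability $\exp(-C'^2\delta^4m^2/2)$.

For large $C'$, we may take a union bound over the nets and over the $3^m$ pairs $(J,b)$. By linearity in $b$, the bound extends to $b\in[-1,1]^J$. Finally, replacing a net element by a function within distance $C\delta$ changes the left side by at most $C\delta$, by (8), and changes $\|F\|_\mu$ by at most $C\delta$. ∎

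### D.7 Proof of Lemma 7

Since $V_\omega$ is compact, $\mathbf g^k$ and $\mathbf m^k$ are bounded. If $v^k\to\infty$, the first claim follows. Otherwise $\mathbf g^k\to0$, hence $\mathbf m^k\to0$, while $v^k\ge v^0>0$. In both cases $\theta^{k+1}-\theta^k\to0$.

Fix a block length $N$. By uniform continuity, the average in the lemma differs by a quantity tending to zero as $K\to\infty$ from

$$\frac1K\sum_{k\le K}\Big[\frac1N\sum_{j=0}^{N-1}H(\theta^k,x_{k+j},x_{k+j+1})-\bar H(\theta^k)\Big].$$

The absolute value of the bracket is at most $\max|H|$ times the $\ell_1$ distance between the empirical law of these $N$ transitions and the stationary law. By the ergodic theorem, the time average of this distance converges almost surely to its stationary mean. That mean tends to zero as $N\to\infty$. ∎
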